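# The number of draws needed to simulate the mean of a Dirichlet process exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Dirichlet process on $\mathbb R^d$ with parameter $a\alpha_0$ is usually simulated from independent draws of the base measure $\alpha_0$. We determine how many draws are needed to simulate it exactly, when $\alpha_0$ is non-degenerate and is otherwise known only through a bound on its support or on a moment. Other computation is not counted. If the support lies in a given compact convex set $K$, the optimal expected number is $(c_K(\alpha_0)+o(1))a$ as $a\to\infty$, for an explicit variational constant $c_K\ge1$. One family of samplers attains this for every $\alpha_0$. Under a bound on $\mathrm E\psi(|X|)$, exact simulation is possible if and only if $\psi(t)/\log t\to\infty$, and the expected number of draws is infinite whenever $\alpha_0$ satisfies the bound strictly. For $\psi(t)=t^p$, and such $\alpha_0$ with a finite third moment, the number needed with high probability is of order $a$ if $p\ge2$, and is $(1/p-1/2+o(1))a\log a$ if $p<2$.

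*Keywords:* Bernoulli factory; Dirichlet process; large deviations; mean functional; minorization; perfect simulation

## 1. Introduction

This paper finds the smallest number of draws from the base measure of a Dirichlet process out of which its mean can be simulated without error.

Let $\alpha=a\alpha_0$, where $a>0$ and $\alpha_0$ is a probability measure on $\mathbb R^d$, and let $P_\alpha$ be the Dirichlet process with parameter $\alpha$ (Ferguson 1973). Its mean $\Gamma_\alpha=\int x\,P_\alpha(\mathrm dx)$ exists when
$$\int\log(1+|x|)\,\alpha_0(\mathrm dx)<\infty. \tag{1}$$
The law $\mathcal M_\alpha$ of $\Gamma_\alpha$ is then invariant for the chain
$$\Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1}, \tag{2}$$
where the $X_n\sim\alpha_0$ and $Y_n\sim Beta(a,1)$ are all independent (Feigin and Tweedie 1989). The chain requires nothing of $\alpha_0$ except one draw per step.

Guglielmi and Tweedie (2001) bounded the total variation error of (2), and closed with two questions. They observed that the effort seems to grow faster than linearly in $a$, whereas linear effort suffices in the Prohorov metric (Muliere and Tardella 1998). They also asked about perfect sampling when the support is unbounded. We treat both matters for *all* algorithms that work from draws of $\alpha_0$, assuming throughout that $\alpha_0$ is not carried by a hyperplane.

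Suppose first that the support is known to lie in a compact convex set $K$. Write $m_\nu$ for the mean of $\nu$ and $H(\nu|\mu)=\int\log(\mathrm d\nu/\mathrm d\mu)\,\mathrm d\nu$ for relative entropy. With $\log t=-\infty$ for $t\le0$, put
$$I(\mu,m)=\sup_{\lambda\in\mathbb R^d}\int\log\{1+\lambda\cdot(x-m)\}\,\mu(\mathrm dx),\qquad c_K(\nu)=\sup_\mu\frac{I(\mu,m_\nu)}{H(\nu|\mu)}. \tag{3}$$
The last supremum is over probability measures on $K$ with $0<H(\nu|\mu)<\infty$. We prove that every exact sampler uses at least $c_K(\alpha_0)a$ draws on average, and that this is attained asymptotically as $a\to\infty$ (Theorem 2). The constant is one for the uniform law on $K=[0,1]$, and exceeds one for every law with a non-zero third central moment.

If only a moment bound is known, exact simulation is possible precisely when that moment is stronger than the logarithmic one in (1) (Theorem 1). For a bound on the $p$th moment there is a transition at $p=2$. When $\alpha_0$ satisfies the bound strictly and has a third moment, the typical cost is linear in $a$ for $p\ge2$, and asymptotic to $(1/p-1/2)a\log a$ for $p<2$ (Theorem 3). Superlinear growth is thus forced by the tails that the sampler cannot rule out, even if $\alpha_0$ itself is bounded.

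The convergence of (2) was studied further by Jarner and Tweedie (2002) and Roberts and Rosenthal (2002). For bounded support on the line, Guglielmi *et al.* (2002) used monotone coupling from the past. The closest earlier work is the double coupling from the past of Devroye and James (2011), which is exact in that setting and uses only draws of $\alpha_0$; see also James *et al.* (2013). Our Theorem 1(i) is a multivariate version of their construction. Blanchet and Sigman (2011) treat unbounded perpetuities whose rewards have a known regular density. We know of no earlier lower bounds or optimal constants for Dirichlet means.

Our problem is a nonparametric relative of the Bernoulli factory of Keane and O'Brien (1994), for which Mendo (2019) gives information bounds. We stop early by comparing a kernel based on a subsample with one based on the whole sample, an idea taken from Nacu and Peres (2005) and Łatuszyński *et al.* (2011). The lower bound in Theorem 2 uses a standard change of measure from sequential analysis (see Kaufmann *et al.* 2016). The function $I$ is the dual form of empirical likelihood (Owen 1990), and reflects the reversed relative entropy in the large deviations of the Dirichlet process (Ganesh and O'Connell 2000). Most of our work goes into showing that the lower bounds can be attained.

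Section 2 defines exact samplers and settles when they exist. Section 3 collects the density estimates needed for minorization. The optimal numbers of draws are found in Section 4, and examples follow in Section 5.

## 2. Exact samplers

A probability measure on $\mathbb R^d$ is *non-degenerate* if no affine hyperplane carries it. All classes $\mathcal C$ below consist of non-degenerate measures satisfying (1). We write $\mathcal P(K)$ for those carried by a compact convex set $K$. For a continuous increasing $\psi$ with $\psi(0)=0$, we write $\mathcal C_\psi$ for those with $\int\psi(|x|)\,\mu(\mathrm dx)\le1$.

A *sampler* has access to auxiliary randomness $U$ and to independent draws $X_1,X_2,\ldots$ from an unknown $\mu$. It consists of a stopping time $N$ for the filtration $\mathcal F_n=\sigma(U,X_1,\ldots,X_n)$ and an $\mathcal F_N$-measurable output. It is *exact on* $\mathcal C$ if, for every $\mu\in\mathcal C$, $N<\infty$ almost surely and the output has law $\mathcal M_{a\mu}$. The sampler may depend on $a$ and $\mathcal C$. Its cost is $N$, so sampling from a law determined by the values already seen is free.

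Put $D=d+1$ and $v(x)=(1,x)\in\mathbb R^D$. Write $\mu(g)=\int g\,\mathrm d\mu$ and $V_\mu=\mu(vv^{\mathsf T})$; the first column of $V_\mu$ is $\mu(v)$. Let $G_\alpha$ be the gamma process, so that
$$\mathrm E\,e^{-G_\alpha(g)}=\exp\{-\alpha(\log(1+g))\}. \tag{4}$$
Then $S_\alpha:=G_\alpha(v)=\gamma\,v(\Gamma_\alpha)$, with $\gamma\sim Gamma(a)$ independent of $\Gamma_\alpha$. Simulating $S_\alpha$ is therefore equivalent to simulating $\Gamma_\alpha$.

For $T>0$ we use the shot-noise identity (compare Bondesson 1982)
$$S_\alpha\overset{d}{=}\sum_{i=1}^MJ_i\,v(X_i)+e^{-T}S'. \tag{5}$$
Here all variables are independent, $M\sim Poisson(aT)$, $X_i\sim\alpha_0$, and $S'$ is a copy of $S_\alpha$. Each $J_i$ is exponential with random mean $e^{-\tau}$, where $\tau$ is uniform on $(0,T)$. Thus $J_i$ has the bounded density $(e^{-r}-e^{-re^T})/(Tr)$, and
$$\chi(u):=\mathrm Ee^{uJ_i}=1+\frac1T\log\frac{1-ue^{-T}}{1-u},\qquad \operatorname{Re}u<1. \tag{6}$$
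Identity (5) follows from (4) and (6) by comparing characteristic functions.

We also use the *linear Bernoulli factory* (Huber 2016). Given $B,\varepsilon>0$, it turns an almost surely finite number of flips of a coin with unknown bias $q\in[0,1]$ into one flip with bias $Bq$, provided that $Bq\le1-\varepsilon$.

**Theorem 1.** *Let $a>0$.*

*(i) There is a sampler exact on $\mathcal P(K)$ with $\mathrm E_\mu N<\infty$ for each $\mu\in\mathcal P(K)$. For $a\ge1$ it satisfies $\mathrm E_\mu N\le C(\mu)a$.*

*(ii) If $\log(1+|x|)$ is uniformly integrable over $\mathcal C$, there is a sampler exact on $\mathcal C$.*

*(iii) A sampler exact on $\mathcal C_\psi$ exists if and only if $\psi(t)/\log t\to\infty$. Every such sampler has $\mathrm E_\nu N=\infty$ for every $\nu\in\mathcal C_\psi$ with $\int\psi(|x|)\,\mathrm d\nu<1$.*

**Proof.** (i) Let $a\le1$. After relabelling, $D$ steps of (2) from $z\in K$ lead to $y=\sum_{i\le D}p_iX_i+R_Dz$, where $R_i=1-p_1-\dots-p_i$. The vector $p$ has density $a^DR_D^{a-1}/(R_1\cdots R_{D-1})\ge a^D$ on the open simplex.

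Suppose that the matrix $\mathbf V$ with columns $v(X_1),\ldots,v(X_D)$ is invertible, which has positive probability. Then $p=\mathbf V^{-1}(v(y)-R_Dv(z))$. Let $\Delta$ be the set of $y$ for which all coordinates of $\mathbf V^{-1}v(y)$ are at least $1/(2D)$. Choose $r_0\in(0,1)$ with $r_0|\mathbf V^{-1}v(z)|<1/(2D)$ for all $z\in K$. Changing variables from $p$ to $(y,R_D)$ shows that, given the $X_i$, the density of $y$ is at least $a^Dr_0/|\det\mathbf V|$ on $\Delta$, whatever $z$ is.

Given the block $X_1,\ldots,X_D$, the transition is therefore a mixture of the uniform law on $\Delta$ and a residual kernel. The weight $\varepsilon$ of the uniform law does not depend on $z$; we set $\varepsilon=0$ if $\mathbf V$ is singular. Now apply the multigamma coupler of Murdoch and Green (1998). Draw blocks until one regenerates, each doing so with its own probability $\varepsilon$. Take a uniform point of its $\Delta$, and pass this point through the residual kernels of the earlier blocks, last to first.

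Write $\mathcal H$ and $\mathcal R$ for the two parts of the kernel, averaged over the block. The output has law $\sum_{k\ge0}\mathcal H\mathcal R^k$, which is $\mathcal M_\alpha$ because $\mathcal M_\alpha=\mathcal H+\mathcal M_\alpha\mathcal R$. The number of blocks is geometric, with mean bounded for $a\in[\frac12,1]$. For $a>1$, add $\lceil a\rceil$ independent copies of $S_{\alpha/\lceil a\rceil}$.

(ii) Attach to each draw $x$ a number $\ell$, equal to $|v(x)|$ or $2|v(x)|$ according to a fair coin, and put $u=v(x)/\ell$. The law of $u$ is carried by the unit ball of $\mathbb R^D$, and the coin makes it non-degenerate there. For real $y$,
$$\log(1-i\ell y)=\log(1-iy)+\int_0^{\log\ell}\Big(1-\frac1{1-ie^ty}\Big)\mathrm dt .$$
Hence, by (4),
$$S_\alpha\overset d=G_\alpha(u)+\sum_je^{t_j}E_ju_j. \tag{7}$$
The two terms are independent and the $E_j$ are standard exponentials. The points $(t_j,x_j,\ell_j)$ form a Poisson process whose intensity is $a\,\mathrm dt$ times the law of $(x,\ell)$, restricted to $0<t<\log\ell$. The first term can be simulated by (i), in dimension $D$.

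For the second term, uniform integrability gives levels $0<b_1<b_2<\dots\to\infty$ with $a\,\mathrm E_\mu(\log\ell-b_k)_+\le2^{-k-1}$ on $\mathcal C$. The points with $t\le b_1$ are obtained by thinning. The mean number of points in the layer $(b_k,b_{k+1}]$ is
$$\lambda_k=a(b_{k+1}-b_k)P(\tau_k<\log\ell)\le2^{-k-1},$$
where $\tau_k$ is uniform on the layer. Generate $Poisson(2^{-k})$ candidates for each $k\ge1$; there are finitely many in all. Keep each with probability $2^k\lambda_k\le\frac12$, using the Bernoulli factory. Locate each retained point by drawing $(\tau_k,x,\ell)$ until $\tau_k<\log\ell$.

(iii) Sufficiency follows from (ii). Now take any sampler exact on $\mathcal C_\psi$, and any $\nu\in\mathcal C_\psi$ with $b:=1-\int\psi(|x|)\,\mathrm d\nu>0$. Let $\mu=(1-\varepsilon)\nu+\varepsilon\delta_{(t,0,\ldots,0)}$ with $0<\varepsilon<1$. This lies in $\mathcal C_\psi$ if $\varepsilon\psi(t)\le b$. Coupling the draws shows that the two output laws are within $1-\mathrm E_\nu(1-\varepsilon)^N$ in total variation.

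Put $\Phi=|\mathrm E\exp\{iG_{a\nu}(x_1)\}|>0$, where $x_1$ is the first coordinate. By (4),
$$\big|\Phi^{1-\varepsilon}(1+t^2)^{-a\varepsilon/2}-\Phi\big|\le2\{1-\mathrm E_\nu(1-\varepsilon)^N\}. \tag{8}$$
If $\psi(t)\le L\log t$ along a sequence $t\to\infty$, take $\varepsilon=b/(L\log t)$. The right side tends to zero and the left side to $\Phi(1-e^{-ab/L})$, a contradiction. For the last assertion, divide (8) by $\varepsilon$ and let $\varepsilon\to0$. This gives $2\mathrm E_\nu N\ge\Phi\,|\log\Phi+\frac a2\log(1+t^2)|$ for every $t$. □

**Remark.** Non-degeneracy cannot be dropped. A sampler that stops and returns $x$ under $\delta_x$ does so with positive probability under $\frac12(\delta_x+\delta_y)$, $y\neq x$, for which the Dirichlet mean has no atoms.

## 3. Estimates for densities

We write $\varphi_\Sigma$ for the centred normal density with covariance $\Sigma$. Inequalities between densities are understood almost everywhere. The first lemma is a uniform version of the classical saddle-point estimate (Richter 1957).

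**Lemma 1.** *Let $W$ be a centred vector in $\mathbb R^D$ with covariance $\Sigma$. Suppose that $\mathrm Ee^{z\cdot W}=e^{\Lambda(z)}$ for complex $|z|\le1/L$, with $\Lambda$ analytic, $\Lambda(0)=0$ and $|\Lambda|\le La$. Suppose also that, for real $|\theta|\le1/L$, the function $\Psi(t)=e^{-\Lambda(\theta)}|\mathrm Ee^{(\theta+it)\cdot W}|$ satisfies*
$$\Psi(t)\le e^{-a|t|^2/L}\quad(|t|\le1),\qquad\int_{|t|>1}\Psi(t)\,\mathrm dt\le e^{-a/L}. \tag{9}$$
*Then there is $\delta>0$ such that, for large $a$ and $|w|\le\delta a$, the density of $W$ is*
$$\varphi_\Sigma(w)\exp\{O(a^{-1/2}+|w|^3/a^2)\}. \tag{10}$$
*All constants depend only on $L$ and $D$.*

**Proof.** On $|z|\le1/(2L)$, Cauchy's estimates bound the second and third derivatives of $\Lambda$ by $O(a)$. By (9), the eigenvalues of $\nabla^2\Lambda(\theta)$ are at least $2a/L$. For small $\delta$ there is therefore a real $\theta=O(|w|/a)$ with $\nabla\Lambda(\theta)=w$, and
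$$\theta\cdot w-\Lambda(\theta)=\tfrac12w^{\mathsf T}\Sigma^{-1}w+O(|w|^3/a^2),\qquad\nabla^2\Lambda(\theta)=\Sigma+O(|w|).$$
By Fourier inversion, the density at $w$ is
$$e^{\Lambda(\theta)-\theta\cdot w}(2\pi)^{-D}\int e^{-\Lambda(\theta)-it\cdot w}\,\mathrm Ee^{(\theta+it)\cdot W}\,\mathrm dt.$$
On a small fixed ball the integrand is $\exp\{-\frac12t^{\mathsf T}\nabla^2\Lambda(\theta)t+O(a|t|^3)\}$. The rest of the integral is exponentially small by (9). So the integral is $(2\pi)^{D/2}(\det\nabla^2\Lambda(\theta))^{-1/2}(1+O(a^{-1/2}))$. Since $|w|/a\le a^{-1/2}+|w|^3/a^2$, (10) follows. □

We check the hypotheses in two cases. Let $\mu$ have mass at most one, be carried by $\{|v|\le R\}$, and satisfy $V_\mu\ge R^{-1}\mathrm{Id}$. Then there is $c_0=c_0(R)>0$ with $\mu(|e\cdot v|\ge c_0)\ge c_0$ for every unit vector $e$. Below, $C$ depends only on $R$ and $D$.

(a) *The centred vector $S_{a\mu}$.* Formula (4) gives the bound on $\Lambda$, and also $\Psi(t)\le(1+|t|^2/C)^{-a/C}$. This implies (9) for large $a$.

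(b) *The centred sum $\sum_{i\le M}J_iv(x_i)$*, where the $x_i$ are fixed points with empirical measure $\mu$, and
$$T=2\log a,\qquad A:=M/T\in[a/2,2a]. \tag{11}$$
The bound on $\Lambda$ follows from (6). For real $|u|\le\frac12$, the law of $J_i$ tilted by $e^{uJ_i}$ is a mixture over $\tau\in(0,T)$ of exponential laws with means at least $\frac23e^{-\tau}$. The mixing density is at least $1/(3T)$. Its characteristic function at $t$ is thus bounded in modulus both by $1-\min(1,t^2)/(CT)$ and by $Ca^2/|t|$. Hence
$$\Psi(t)\le e^{-a\min(1,|t|^2)/C},\qquad\text{and}\qquad\Psi(t)\le(Ca^2/|t|)^{c_0M}\ \text{ for }|t|\ge a^3.$$
Again (9) follows for large $a$.

For larger deviations we reserve a few points to steer the sum. Let $\nu$ be non-degenerate with mean $m$. Then $m$ is interior to the convex hull of finitely many points of the support, the first $D$ of which may be taken affinely independent. So there are disjoint open balls $O_1,\ldots,O_k$ of positive $\nu$-measure, and $\kappa\in(0,1)$, with the following property. Whenever $x_j\in O_j$ for all $j$, we have $|\det(v(x_1),\ldots,v(x_D))|\ge\kappa$, and
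$$|u-v(m)|\le\kappa\quad\Longrightarrow\quad u=\sum_{j\le k}b_jv(x_j)\ \text{ for some }b_j\ge\kappa. \tag{12}$$
We call these balls a *frame* for $\nu$.

**Lemma 2.** *Let $T\ge1$, and let $x_1,\ldots,x_q$ lie in a fixed bounded set, with $x_j\in O_j$ for $j\le k$. There is $C$, depending only on $q$, that set and the frame, with the following property. If $u=\sum b_iv(x_i)$ with all $b_i\ge0$ and $b_1,\ldots,b_D\ge C$, then the density of $\sum_{i\le q}J_iv(x_i)$ at $u$ is at least $C^{-1}(2Tu_0)^{-q}e^{-u_0}$, where $u_0$ is the first coordinate of $u$.*

**Proof.** Restrict $J_i$ to $[b_i+1,b_i+2]$ for $i>D$, and solve $\sum J_iv(x_i)=u$ for $J_1,\ldots,J_D$. These differ from $b_1,\ldots,b_D$ by a bounded amount. So all the $J_i$ lie in $[1,u_0]$, and their sum is $u_0$. Finally, the density of $J_i$ is at least $e^{-r}/(2Tr)$ for $r\ge1$. □

**Lemma 3.** *Fix $\nu\in\mathcal P(K)$ with mean $m$, a frame for $\nu$, and $\varepsilon>0$. There is $\delta>0$ such that the following holds for large $a$, under (11). If $x_1,\ldots,x_M\in K$ meet every $O_j$ and have empirical measure $\mu$, then the density of $\sum J_iv(x_i)$ is at least $e^{-A(I(\mu,m)+\varepsilon)}$ on $\{s:|s-Av(m)|\le\delta A\}$.*

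**Proof.** By (12), the convex hull of the $x_i$ contains the ball of radius $\kappa$ about $m$. The integral defining $I(\mu,m)$ is therefore finite only on an open polytope contained in $\{|\lambda|\le1/\kappa\}$, and it has an interior maximizer $\lambda$. The numbers $w_i=1/\{1+\lambda\cdot(x_i-m)\}$ are bounded below by a positive constant, and the first-order condition gives
$$\frac1M\sum w_iv(x_i)=v(m),\qquad I(\mu,m)=-\frac1M\sum\log w_i.$$

Fix $w^*\ge3$ and $\tau\in(0,\frac12)$. Put $w_i'=w_i$ if $w_i\le w^*$, and $w_i'=1$ otherwise. By Carathéodory's theorem, the excess $y=M^{-1}\sum(w_i-w_i')v(x_i)$ is a non-negative combination of at most $D$ of the $v(x_i)$. Reserve these indices, together with one index from each $O_j$.

For every other $i$, put $\omega_i=(1-\tau)w_i'$ and tilt $J_i$ by $e^{u_iJ_i}$, where $u_i=1-1/\omega_i$. The $u_i$ lie in a fixed compact subset of $(-\infty,1)$. By (6), uniformly in $i$,
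$$T\log\chi(u_i)=\log\omega_i+o(1),\qquad T(\log\chi)'(u_i)=\omega_i+o(1),\qquad T(\log\chi)''(u_i)=O(1).$$
By Chebyshev's inequality, the following two statements hold together with tilted probability at least $\frac12$:

- the unreserved sum is $A\{(1-\tau)(v(m)-y)+o(1)\}$;
- the log-likelihood ratio of the tilted law to the original one is $A\{M^{-1}\sum(\omega_i-1-\log\omega_i)+o(1)\}$.

Take $\delta=\tau\kappa/2$. On this event the reserved sum has to equal $A\{(1-\tau)y+\tau u\}$, for some $u$ with $|u-v(m)|\le\kappa$. By (12) and Lemma 2, its density there is at least $\exp[-A\{(1-\tau)y_0+2\tau+o(1)\}]$. Since $M^{-1}\sum\omega_i=(1-\tau)(1-y_0)$, the two exponents, divided by $A$, add up to within $o(1)$ of
$$\tau-\log(1-\tau)-\frac1M\sum\log w_i'\le I(\mu,m)+3\tau+\frac{\log w^*}{w^*}.$$
Choose $\tau$ small and $w^*$ large. □

The last lemma gives the cost of suppressing a heavy tail.

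**Lemma 4.** *Let $\xi$ be a measure of mass at most $\sigma$ with $\xi(|v|^p)\le2$. For $b,t>0$,*
$$P(|S_{a\xi}|\le t)\ge\Big(1-\frac{a\sigma}{bt}\Big)\exp\Big[-a\sigma\Big\{\log2+\frac1p\log\Big(1+\frac{2b^p}\sigma\Big)\Big\}\Big].$$

**Proof.** Put $Y=G_{a\xi}(|v|)\ge|S_{a\xi}|$ and $F=\xi(\log(1+b|v|))$. By (4), $\mathrm dQ=e^{aF-bY}\mathrm dP$ is a probability measure, and $\mathrm E_QY=a\xi(|v|/(1+b|v|))\le a\sigma/b$. Thus
$$P(Y\le t)\ge e^{-aF}Q(Y\le t)\ge e^{-aF}\{1-a\sigma/(bt)\}.$$
To bound $F$, use $\log(1+y)\le\log2+p^{-1}\log(1+y^p)$ and Jensen's inequality. □

## 4. The optimal number of draws

### 4.1. Bounded support

**Theorem 2.** *Let $K\subset\mathbb R^d$ be compact and convex, and define $c_K$ by (3). Then $1\le c_K<\infty$ on $\mathcal P(K)$, and the following hold.*

*(i) For every $a>0$, every sampler exact on $\mathcal P(K)$ satisfies $\mathrm E_\nu N\ge c_K(\nu)\,a$ for all $\nu\in\mathcal P(K)$.*

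*(ii) There are samplers exact on $\mathcal P(K)$, one for each $a$, such that $\mathrm E_\nu N/a\to c_K(\nu)$ as $a\to\infty$ for all $\nu\in\mathcal P(K)$.*

**Proof.** (i) Assume $\mathrm E_\nu N<\infty$ and $H(\nu|\mu)<\infty$, so that $\mu$ is non-degenerate. By Wald's identity, the laws of $(U,X_1,\ldots,X_N)$ under $\nu$ and $\mu$ have relative entropy $\mathrm E_\nu N\cdot H(\nu|\mu)$. This is at least $H(\mathcal M_{a\nu}|\mathcal M_{a\mu})$.

Let $\ell(x)=1+\lambda\cdot(x-m_\nu)$, with $\mu(\log\ell)>-\infty$. Taking $g=\ell-1$ in (4) gives the identity of Cifarelli and Regazzini (1990),
$$\mathrm E\,\ell(\Gamma_{a\mu})^{-a}=e^{-a\mu(\log\ell)}.$$
The variational inequality for relative entropy, followed by Jensen's inequality, gives
$$H(\mathcal M_{a\nu}|\mathcal M_{a\mu})\ge-a\,\mathrm E\log\ell(\Gamma_{a\nu})+a\mu(\log\ell)\ge a\mu(\log\ell).$$
This proves (i), and Theorem 1(i) then shows that $c_K(\nu)<\infty$.

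Next put $u=e\cdot(x-m_\nu)$ for a unit vector $e$, and take $\mu=(1+tu)\nu$ and $\lambda=te$. As $t\to0$,
$$H(\nu|\mu)=\tfrac12t^2\nu(u^2)+O(t^3),\qquad I(\mu,m_\nu)-H(\nu|\mu)\ge\tfrac16t^3\nu(u^3)+O(t^4). \tag{13}$$
Hence $c_K(\nu)\ge1$.

(ii) Fix $\nu$, with mean $m$ and a frame, and fix $c>c_K(\nu)$. We first build a sampler that is exact on all of $\mathcal P(K)$ and uses about $ca$ draws near $\nu$.

*Choice of constants.* Let $\delta_0>0$ be less than half the smallest eigenvalue of $V_\nu$. It will be reduced below, in a way that depends only on $K$, $\nu$ and $c$.

Let $\bar I(\mu)$ be $I(\mu,m)$ with the supremum restricted to $|\lambda|\le1/\kappa$. It is bounded, and it equals $I(\mu,m)$ if $\mu$ charges every $O_j$. It is weakly upper semicontinuous, because the integral in (3) is a decreasing limit of continuous functions of $(\lambda,\mu)$. For every probability measure $\mu\ne\nu$ on $K$,
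$$\bar I(\mu)<cH(\nu|\mu)=c\sup_{g\in C(K)}\{\nu(g)-\mu(e^g-1)\}.$$
By compactness there are $\varepsilon>0$ and finitely many continuous functions $g_l$ such that
$$\|V_\mu-V_\nu\|\ge\delta_0\quad\Longrightarrow\quad\max_l\,c\{\nu(g_l)-\mu(e^{g_l}-1)\}\ge\bar I(\mu)+3\varepsilon. \tag{14}$$
Take $\delta$ from Lemma 3 for this $\varepsilon$, and put $\delta_1=\min(\delta_0,\delta/2)$.

*The sampler.* Use (5) with $T=2\log a$, $A=M/T$ and $S'=\gamma'v(\Gamma')$. Generate $M$, $\gamma'$ and independent Bernoulli variables $B_1,\ldots,B_M$ with mean $c/T$. Draw only those $X_i$ with $B_i=1$; their number is $Poisson(ca)$. Put $\hat\nu=(cA)^{-1}\sum B_i\delta_{X_i}$. Say that the *test is passed* if $a/2\le A\le2a$, $\gamma'\le a^2$, and, for all $j$ and $l$,
$$\hat\nu(O_j)>0,\qquad\|V_{\hat\nu}-V_\nu\|\le\delta_1,\qquad c\hat\nu(g_l)\ge c\nu(g_l)-\varepsilon.$$
Define the sub-probability density
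$$h(s)=(1-a^{-1/4})\,\mathbf 1\{\text{test passed},\ |s-A\hat\nu(v)|\le a^{0.51}\}\;\varphi_{A(1-1/c)V_{\hat\nu}}(s-A\hat\nu(v)).$$
With probability $\int h$, return a value from the normalized $h$ and stop.

Otherwise draw the remaining $X_i$, and obtain $\Gamma'$ from Theorem 1(i). Given $(M,X_1,\ldots,X_M,S')$, let $f$ be the law of the right side of (5), and let $\bar h$ be the average of $h$ over the $B_i$. Return a value from the normalized $f-\bar h$. This is possible provided that
$$\bar h\le f\quad\text{for all }M,\ \gamma',\text{ and }X_1,\ldots,X_M,\Gamma'\in K. \tag{15}$$
Given $(M,X_1,\ldots,X_M,S')$, the first branch then contributes $\bar h$, and the second is taken with probability $1-\int\bar h$. So the output has conditional law $f$, and the sampler is exact.

We prove (15) for large $a$. Let $\mu$ be the empirical measure of $X_1,\ldots,X_M$, and fix $s$ with $\bar h(s)>0$. Then (11) holds, the $X_i$ meet every $O_j$, and $|e^{-T}S'|=O(1)$. Also $|s-Av(m)|\le\delta_1A+a^{0.51}$. Probabilities below refer to the $B_i$ alone. Note that $h\le1$ for large $a$.

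*The case $\|V_\mu-V_\nu\|\ge\delta_0$.* For every $g$ we have $\mathrm Ee^{cA\hat\nu(g)}\le\exp\{cA\mu(e^g-1)\}$. By (14) and Markov's inequality, the test is passed with probability at most $e^{-A(\bar I(\mu)+2\varepsilon)}$. Lemma 3 gives $f(s)\ge e^{-A(\bar I(\mu)+\varepsilon)}$, so (15) holds.

*The case $\|V_\mu-V_\nu\|<\delta_0$.* Put $w=s-A\mu(v)$, so that $|w|\le3\delta_0A$, and put $\Sigma=A(1-1/T)V_\mu$. The law $f$ has mean $A\mu(v)+O(1)$ and covariance $(1+O(a^{-2}))\Sigma$. By Lemma 1 and (b), $f(s)$ is given by (10) if $\delta_0$ is small.

Suppose that $|w|>a^{0.55}$, and put $Q=w^{\mathsf T}V_\mu^{-1}w/A$. If $h(s)>0$, the centred vector $Y=A\hat\nu(v)-A\mu(v)$ lies within $a^{0.51}$ of $w$. Chernoff's bound with $\theta=cV_\mu^{-1}w/A$, and (10), give
$$\bar h(s)\le e^{-Q\{c/2-O(\delta_0)-o(1)\}},\qquad f(s)\ge e^{-Q\{1/2+O(\delta_0)+o(1)\}}.$$
Since $c>1$, (15) holds once $\delta_0$ is small enough.

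Suppose that $|w|\le a^{0.55}$. By Bernstein's inequality, $\|V_{\hat\nu}-V_\mu\|\le a^{-0.4}$ outside an event of probability $O(e^{-a^{0.2}/C})$. This is negligible beside $\varphi_\Sigma(w)\ge e^{-Ca^{0.1}}$. Outside that event, replacing $V_{\hat\nu}$ by $V_\mu$ in the normal density in $h$ changes it by a factor $1+O(a^{-0.38})$.

Now add to $Y$ an independent centred normal vector with covariance $A(1-1/c)V_\mu$. Since $Y$ has covariance $A(1/c-1/T)V_\mu$, the sum has covariance exactly $\Sigma$. It satisfies Lemma 1, with (9) supplied by the normal part. Therefore
$$\bar h(s)\le(1-a^{-1/4})(1+O(a^{-0.35}))\varphi_\Sigma(w),\qquad f(s)\ge(1-O(a^{-0.35}))\varphi_\Sigma(w).$$
This completes the proof of (15).

*Removing the dependence on $\nu$.* By Chebyshev's inequality, $\nu$ has a weak neighbourhood $\mathcal N(\nu,c)$ over which the test fails with probability $O(1/a)$, uniformly in the base measure. For large $a$, the sampler then stops at its first branch with probability at least $1-2a^{-1/4}$ throughout $\mathcal N(\nu,c)$.

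Metrize weak convergence by $\varrho(\mu,\mu')^2=\sum_{k\ge1}2^{-k}(\mu(e_k)-\mu'(e_k))^2$, where $(e_k)$ is dense in the unit ball of $C(K)$. For each rational $c$, cover $\{c_K<c\}$ by countably many balls $B(\nu_j,r_j)$ with $B(\nu_j,3r_j)\subset\mathcal N(\nu_j,c)$. List all the resulting triples as $(\nu_j,r_j,c_j)$, $j\ge1$. Let $j(a)\to\infty$ so slowly that, for $j\le j(a)$, we have $r_j\ge a^{-1/8}$ and $a$ is large enough for the $j$th sampler.

Take a pilot sample of size $\lceil\sqrt a\rceil$, with empirical measure $\tilde\nu$. Among the $j\le j(a)$ with $\varrho(\tilde\nu,\nu_j)<2r_j$, select one with the least $c_j$, and run its sampler on fresh draws. If there is no such $j$, use Theorem 1(i). The result is exact, because every candidate sampler is.

Let $\nu$ now denote the true base measure. With probability at least $1-a^{-1/4}$ we have $\varrho(\tilde\nu,\nu)<a^{-1/8}$. For large $a$, an index $j$ is then selected with $\nu\in\mathcal N(\nu_j,c_j)$ and $c_j\le c_K(\nu)+o(1)$. Let $F$ be the event that the pilot is less accurate than this, or that the first branch does not stop. Then $P(F)\le3a^{-1/4}$, and
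$$\mathrm E_\nu N\le\lceil\sqrt a\rceil+(c_K(\nu)+o(1))a+\mathrm E(M\mathbf 1_F)+C(\nu)aP(F).$$
By the Cauchy–Schwarz inequality, $\mathrm E(M\mathbf 1_F)=O(a^{7/8}\log a)$. Together with (i), this proves (ii). □

### 4.2. Unbounded support with a moment bound

Write $\mathcal C_p$ for $\mathcal C_\psi$ with $\psi(t)=t^p$; any other bound on the $p$th moment reduces to this by scaling. In view of Theorem 1(iii), we now study $N$ in probability. Let $\mathcal C_p^\circ$ consist of the $\nu\in\mathcal C_p$ with $\nu(|x|^p)<1$ and $\nu(|x|^3)<\infty$.

**Theorem 3.** *Consider families of samplers, one for each $a$, that are exact on all of $\mathcal C_p$, and let $a\to\infty$.*

*(i) Let $p\ge2$ and $\nu\in\mathcal C_p^\circ$. For every $\eta>0$ there are $c<\infty$ and a family with $\liminf P_\nu(N\le ca)\ge1-\eta$. For every family, $\lim_{\delta\to0}\limsup P_\nu(N\le\delta a)=0$.*

*(ii) Let $0<p<2$ and $\beta=1/p-1/2$. There is a family for which $N/(a\log a)\to\beta$ in probability under every $\nu\in\mathcal C_p^\circ$. For every family, every $\nu\in\mathcal C_p^\circ$ and every $\varepsilon>0$,*
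$$P_\nu\{N\le(\beta-\varepsilon)a\log a\}\to0.$$

**Proof.** *Lower bounds.* Recall that $\Gamma_{a\nu}$ has mean $m_\nu$, and that its covariance is that of $\nu$ divided by $a+1$.

For (i), take a bounded $g$ with $\nu(g)=0$ and $\nu(gx)\ne0$. For fixed $t$ and large $a$, the measure $\mu=(1+ta^{-1/2}g)\nu$ lies in $\mathcal C_p$. The laws of the first $\lfloor\delta a\rfloor$ draws under $\mu$ and $\nu$ are within $Ct\sqrt\delta$ in total variation. By Chebyshev's inequality, some half-space has probability at least $1-C/t^2$ under $\mathcal M_{a\nu}$ and at most $C/t^2$ under $\mathcal M_{a\mu}$. Hence $P_\nu(N\le\delta a)\le Ct\sqrt\delta+2C/t^2$, which suffices.

For (ii), take $\mu=(1-1/a)\nu+a^{-1}\delta_z$ with $|z|^p=a(1-\nu(|x|^p))$, so that $\mu\in\mathcal C_p$. Let $E$ be the ball of radius $a^{-1/2}\log a$ about $m_\nu$; then $\mathcal M_{a\nu}(E)\to1$. We can write $\Gamma_{a\mu}=z+Y(\Gamma'-z)$, where $Y\sim Beta(a-1,1)$ is independent of $\Gamma'$ and has density at most $a$.

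For large $a$, the event $\Gamma_{a\mu}\in E$ forces $|\Gamma'-z|\ge|z|/2$. It therefore confines $Y$ to an interval of length at most $4a^{-1/2}(\log a)/|z|$. Coupling the draws, we get
$$(1-1/a)^n\,P_\nu(N\le n,\ \text{output}\in E)\le\mathcal M_{a\mu}(E)=O(a^{-\beta}\log a).$$
Taking $n=\lfloor(\beta-\varepsilon)a\log a\rfloor$, with $\varepsilon<\beta$, proves the claim.

*A minorization.* Since $\mathcal C_p\subset\mathcal C_2$ for $p>2$, we may assume $p\le2$, with $\beta=0$ when $p=2$. Then $\mu(|v|^p)\le2$ on $\mathcal C_p$. Fix $L>1$ and $\eta\in(0,\frac12)$. Let $\mathcal U$ be the convex, weakly compact set of probability measures $\nu'$ with $\nu'(|v|^3)\le L$ and $V_{\nu'}\ge L^{-1}\mathrm{Id}$. For a constant $c\ge2$, put
$$n=\lceil a\{c+(1+2\eta)\beta\log a\}\rceil.$$
Let $\hat\nu$ be the empirical measure of $n$ draws, and define
$$\hat\Sigma=V_{\hat\nu}-\frac an\{V_{\hat\nu}-\hat\nu(v)\hat\nu(v)^{\mathsf T}\},$$
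$$h(s)=\mathbf 1\{\hat\nu\in\mathcal U,\ |s-a\hat\nu(v)|^2\le aL/\eta\}\,\varphi_{a\hat\Sigma}(s-a\hat\nu(v)).$$
Since $V_{\hat\nu}/2\le\hat\Sigma\le V_{\hat\nu}$, we have $\int h\ge1-\eta$ whenever $\hat\nu\in\mathcal U$. Put $h_\mu=\mathrm E_\mu h$. We claim that, for $c$ large enough and then all large $a$, for every $\mu\in\mathcal C_p$ and every $s$,
$$S_{a\mu}\text{ has density at least }(1-\eta)^4h_\mu(s)\text{ on the ball }B(s,a^{2/5}). \tag{16}$$
In proving this, constants $C$ may depend on $d,p,L,\eta$, but not on $c,a,\mu,s$.

Assume $h_\mu(s)>0$. Let $\nu'$ be the law of $X_1$ conditional on the event in the definition of $h(s)$. By convexity, $\nu'\in\mathcal U$ and $|s-a\nu'(v)|\le C\sqrt a$. Put $\zeta^2=H(\nu'|\mu)$. Superadditivity of relative entropy bounds the probability of that event by $e^{-n\zeta^2}$, as in Csiszár (1984). Hence
$$h_\mu(s)\le Ca^{-D/2}e^{-n\zeta^2}. \tag{17}$$

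Write $\mu=q\nu'+\mu_\perp$, with $\mu_\perp$ singular with respect to $\nu'$. Then $\zeta^2=\nu'(q-1-\log q)+\mu_\perp(1)$. Choose $q^*>1$ so that $(q-q^*)_+\le(1+\eta)(q-1-\log q)$ for all $q>0$. Put $\rho=\min(q,q^*)\nu'$ and $\xi=\mu-\rho$. Since $(\min(q,q^*)-1)^2\le C(q-1-\log q)$, Hölder's inequality gives
$$\xi(1)\le(1+\eta)\zeta^2,\quad|\rho(v)-\nu'(v)|\le C\zeta,\quad\|V_\rho-V_{\nu'}\|\le C\zeta^{2/3},\quad\rho(|v|^3)\le q^*L. \tag{18}$$
Let $\rho_0$ be the restriction of $\rho$ to $\{|v|\le4q^*L^2\}$. If $\zeta\le\zeta_0$, a small constant, then $V_{\rho_0}\ge(2L)^{-1}\mathrm{Id}$, and (a) applies to $S_{a\rho_0}$. We distinguish three cases, with a constant $C_0\ge1$ to be chosen in the second.

*Case 1: $\zeta>\zeta_0$.* By compactness of $\mathcal U$, finitely many frames suffice for the following. For one of them, with centre $m$ and constant $\kappa$, we have $|m_{\nu'}-m|\le\kappa/4$ and $\nu'(O_j)\ge1/C$ for all $j$. Then
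$$\mu(O_j)\ge\exp\{-(\zeta^2+\log2)/\nu'(O_j)\}\ge e^{-C(1+\zeta^2)}.$$
Use (5) with $T=1$. Consider the event that $M=k$, that $X_j\in O_j$ for all $j$, and that $|S'|\le\kappa a/2$. By Lemma 4, applied to $\mu$ with $b=4/\kappa$, it has probability at least $e^{-Ca-C\zeta^2}$. On this event, (12) and Lemma 2 give conditional density at least $e^{-Ca}$ on $B(s,a^{2/5})$. The density of $S_{a\mu}$ there is thus at least $e^{-Ca\zeta^2}$, and (17) gives (16) for large $c$.

*Case 2: $C_0/n\le\zeta^2\le\zeta_0^2$.* Write $S_{a\mu}$ as the independent sum $S_{a\rho_0}+S_{a(\rho-\rho_0)}+S_{a\xi}$. The middle term is within $C\sqrt a$ of its mean with probability at least $\frac12$. Lemma 4, with $\sigma=(1+\eta)\zeta^2$ and $b=\zeta$, gives
$$P(|S_{a\xi}|\le4a\zeta)\ge\tfrac12\exp[-a\zeta^2\{C+(1+\eta)\beta\log n\}].$$
By (18), on these events the first term has to deviate from its mean by at most $C(\sqrt a+a\zeta)$. For small $\zeta_0$, Lemma 1 therefore bounds the density in (16) below by
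$$C^{-1}a^{-D/2}\exp[-a\zeta^2\{C+(1+\eta)\beta\log n\}]\ge C^{-1}a^{-D/2}e^{-(1-\eta/3)n\zeta^2}.$$
The last inequality holds for large $c$ and then large $a$. Comparison with (17) gives (16) if $C_0$ is large, and this choice of $C_0$ does not depend on $c$.

*Case 3: $\zeta^2<C_0/n$.* Let $\mu_0$ be the restriction of $\mu$ to $\{|v|^3\le Ln\}$. Put $\mu_1=\mu-\mu_0$ and $\sigma=\mu_1(1)$. If $\hat\nu\in\mathcal U$, all $n$ draws lie in this set, so $\rho\le\mu_0$. By (18),
$$\sigma\le2C_0/n,\qquad\mu_0(|v|^3)\le C,\qquad V_{\mu_0}\ge(2L)^{-1}\mathrm{Id},\qquad|s-a\mu_0(v)|\le C\sqrt a.$$
Put $\Phi(y)=\varphi_{aV_{\mu_0}}(y-a\mu_0(v))$, so that $\Phi(s)\ge a^{-D/2}/C$.

Condition on all $n$ draws coming from $\mu_0$. The third-moment bound makes the law of large numbers for $V_{\hat\nu}$, and the central limit theorem for $\hat\nu(v)$, uniform in $\mu$. By the choice of $\hat\Sigma$, the covariance of $a\hat\nu(v)$ and the matrix $a\hat\Sigma$ add up to $aV_{\mu_0}+o(a)$ in probability. Hence
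$$h_\mu(s)\le(1+o(1))\,e^{-n\sigma}\Phi(s). \tag{19}$$

The vector $S_{a\mu_0}$ also obeys a uniform central limit theorem, and its characteristic function is dominated in modulus by that of $S_{a\rho_0}$. By (9) and Fourier inversion, its density is $\Phi+o(a^{-D/2})$. Choose $\tau>0$, independent of $c$, with $\Phi\ge(1-\eta)\Phi(s)$ on $B(s,2\tau\sqrt a)$. If $\sigma>0$, Lemma 4 with $b=2C_0/(\tau\eta\sqrt a)$ gives
$$P(|S_{a\mu_1}|\le\tau\sqrt a)\ge(1-\eta)\exp\Big[-a\sigma\Big\{C+\beta\log a+\frac1p\log^+\frac1{a\sigma}\Big\}\Big]\ge(1-\eta)e^{-\eta-n\sigma}.$$
The last step holds for large $c$, because $p^{-1}y\log^+(1/y)\le\eta+Cy$. The resulting bound is trivial if $\sigma=0$. Together with (19), it proves (16).

*The sampler.* Use (5) with $T=a^{-3/4}$, in the form $e^TS_{a\mu}\overset d=Z+S'$, where $Z=e^T\sum_{i\le M}J_iv(X_i)$. Generate $M$ and draw $X_1,\ldots,X_M$. If the $v(X_i)$ fail to span $\mathbb R^D$, or if $\sum|v(X_i)|>a^{1/3}$, obtain $S'$ from Theorem 1(ii) and finish directly.

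Otherwise work conditionally on these points. Then $Z$ has a known bounded density $g$, and $P(|Z|\le a^{2/5})\ge1-\eta$ for large $a$. By (16), the density $F_\mu(s)=\mathrm E\,g(s-S')$ of $Z+S'$ is at least $(1-\eta)^5h_\mu(s)$. Put $h'=(1-\eta)^6h$ and $h'_\mu=\mathrm E_\mu h'$, so that $h'_\mu\le(1-\eta)F_\mu$.

Make $n$ fresh draws. With probability $\int h'$, take $s$ from the normalized $h'$. Failing that, take $s$ from the normalized $F_\mu-h'_\mu$. Then $s$ has density $F_\mu$, and we return $e^{-T}s$.

The second alternative is carried out by rejection, with fresh draws. Propose $s=Z+S'$, using Theorem 1(ii), and reject with probability $h'_\mu(s)/F_\mu(s)$. It remains to produce a coin with this unknown bias.

The variables $h'(s)$ and $g(s-S')$ are bounded and can be simulated. They give coins with biases $h'_\mu(s)/B$ and $F_\mu(s)/B$, for a known $B$. Flip a randomly chosen one of these two coins repeatedly until a head appears. It comes from the first coin with probability $\pi=h'_\mu(s)/\{h'_\mu(s)+F_\mu(s)\}$, and $2\pi\le1-\eta/2$. The Bernoulli factory gives a coin with bias $2\pi$. Choose $k\ge1$ with probability $2^{-k}$, and flip that coin $k$ times. All flips are heads with probability
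$$\sum_{k\ge1}\pi^k=\frac{h'_\mu(s)}{F_\mu(s)},$$
as required. So the sampler is exact on $\mathcal C_p$. For the remaining small values of $a$, use Theorem 1(ii).

Finally let $\nu\in\mathcal C_p^\circ$, and take $L$ so large that $\nu$ satisfies both inequalities defining $\mathcal U$ strictly. By the law of large numbers,
$$\liminf P_\nu(N\le n+a^{1/3})\ge(1-\eta)^7.$$
As $\eta$ is arbitrary, this proves (i). For (ii), let $L\to\infty$ and $\eta\to0$ with $a$, so slowly that the construction remains valid and $c=o(\log a)$. □

## 5. Applications

We return to the three base measures considered by Guglielmi and Tweedie (2001).

**Example 1.** Let $\nu$ be centrally symmetric about $m$, and let $K$ be the convex hull of its bounded support. We show that $c_K(\nu)=1$, in any dimension.

Suppose $H(\nu|\mu)<\infty$ and $\mu(\log(1+u))>-\infty$, where $u=\lambda\cdot(x-m)$. By symmetry, $|u|\le1$ on $K$. The variational inequality with $e^g=1-\log(1+u)$ gives
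$$H(\nu|\mu)\ge\mu(\log(1+u))+\nu(\log\{1-\log(1+u)\}).$$
The last term is non-negative by symmetry, because for $|t|<1$
$$\{1-\log(1+t)\}\{1-\log(1-t)\}=1+\sum_{k\ge1}\frac{t^{2k}}k\Big(1-\sum_{j=1}^{2k-1}\frac{(-1)^{j-1}}j\Big)\ge1.$$
In particular, for the uniform law and $K=[0,1]$, an exact value of the mean costs $(1+o(1))a$ draws on average, and no sampler exact on $\mathcal P(K)$ averages fewer than $a$.

**Example 2.** If some projection of $\nu$ has a non-zero third central moment, (13) gives $c_K(\nu)>1$. This covers the posterior base measure $\frac13(U(0,1)+\delta_{0.05}+\delta_{0.1})$.

The constant can be arbitrarily large. Take $K=[0,1]$, and let $\nu$ and $\mu$ be Bernoulli with parameters $q$ and $u$. Then $I(\mu,q)=H(\mu|\nu)$. Letting $q\to0$ and then $u\to0$ gives $\liminf_{q\to0}c_K(\nu)/\log(1/q)\ge1$.

**Example 3.** Let $\alpha_0$ be standard normal. A sampler told only that $\mathrm E|X|\le1$ needs $(\frac12+o(1))a\log a$ draws with high probability, and this many suffice. If it is told that $\mathrm EX^2\le2$, then $O(a)$ draws suffice with any prescribed probability below one. In both cases the expected number is infinite.

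If the normal density itself may be used, the Poisson process in (7) can be generated directly. Since $\log\ell\le1+|x|$, it is a thinning of a process with $a(1+\sqrt{2/\pi})$ points on average. With Theorem 1(i), this gives perfect sampling for this unbounded base measure with an expected number of draws of order $a$.

## 6. Conclusions

For a non-degenerate base measure with known bounded support, total variation error zero can be had with a number of draws linear in $a$, and the best constant is $c_K$. In the proof, the comparison near the true base measure needs only $c>1$. Any excess of $c_K$ over one comes from distant base measures, under which the observed draws would be a large deviation and for which the sampler must still be exact. Under a moment bound, the same requirement produces the transition at $p=2$, and it rules out exact simulation when only the moment in (1) is bounded.

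These results concern draws from the base measure, not running time. The optimal sampler of Theorem 2 is simple on its usual branch, where it returns a rescaled sample sum plus normal noise. Its rare second branch averages over all subsamples, and we have not made explicit how large $a$ must be. It remains open whether $c_K$ can be attained by an algorithm that is practical at moderate $a$, and what the best constant is under a $p$th moment bound with $p>2$.
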